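# Aggregating Hydro Cascades with Slowly Varying Flow Capacities: Error Bounds Independent of the Number of Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of replacing a long hydro cascade by a few equivalent reservoirs. We consider convergent systems with constant conversion factors, free spill and no travel times, whose reservoirs start equally full. We construct an equivalent whose schedules are feasible for the real system after disaggregation, and which reproduces any real schedule in every hour up to a shortfall of ε times installed capacity. Its size depends only on ε, the numbers of headwaters and pumps, and the total logarithmic variation of turbine capacities and natural flows along the river. It does not otherwise depend on the number of reservoirs, their sizes and heads, the horizon, or the stochastic model. The bound carries over to multi-stage bidding with price response. For pump-free cascades with equal turbine flow capacities and no lateral inflow, the worst-case error with n reservoirs is of order 1/n, and of order 1/n² if the dams are identical. No pump-free equivalent achieves a better order.

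*Key words:* OR in Energy, Stochastic Programming, Aggregation, Convex Order

## 1. Introduction

A large river may carry dozens of dams, and each reservoir adds a state variable to the problem of operating them under uncertainty. Stochastic dual dynamic programming (Pereira and Pinto 1991) avoids an explicit grid over these variables. Its iteration bounds nevertheless grow exponentially with their number (Lan 2022, Leclère 2026), and for general convex problems this growth is unavoidable (Zhang and Sun 2022).

Löhndorf et al. (2013) report a milder experience with their method, approximate dual dynamic programming (ADDP). Appending five downstream plants to a system of two reservoirs raised the number of hyperplanes by only about 12 percent. Their model has structure that a general convex problem lacks: the same water passes every plant, and all power is sold in one market. This raises the question of whether the number of reservoirs along a river is the right measure of dimension.

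Practitioners have long worked with fewer variables. The composite reservoir of Arvanitidis and Rosing (1970) merges a whole system into one store. Refinements retain several stores (Archibald et al. 1997, Turgeon and Charbonneau 1998), fit an equivalent to scenarios (Shayesteh et al. 2016), or add feasibility cuts from the detailed system (Helseth and Mo 2023). Rules for distributing stored water among reservoirs are reviewed by Lund and Guzman (1999). These methods are assessed numerically. General aggregation bounds (Zipkin 1980, Birge 1985) use the solution of a given instance and do not say how many variables will suffice. To our knowledge, no earlier result bounds the size of an accurate equivalent independently of the length of the cascade.

A separate line of work removes the dimension from algorithmic bounds. It requires strong convexity (Barros and Guigues 2026), bounded domains and Lipschitz constants (Zhang and Jaillet 2025), or sparse packing constraints (Cetin et al. 2025), and it does not produce a smaller model.

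We analyze a simple rule. The river is divided into blocks of consecutive dams, and the reservoirs of a block are kept equally full. Theorem 1 bounds the resulting loss of power in every hour of every scenario. As an example, take one river without pumps, with constant heads, free spill and no travel times. Suppose its reservoirs start equally full, its turbine flow capacities increase downstream, and its local inflows stay within a fixed factor of a common runoff. If capacity and catchment area grow by at most a factor Q, then $O(\varepsilon^{-1}+\varepsilon^{-2}\ln Q)$ blocks limit the loss to ε times installed capacity, however many dams there are.

This cannot be shown block by block. Almost all plants lie inside a block, and each may lose a constant share of its output. We instead add one small fictitious plant to each stretch of river and show that it compensates for all blocks of the stretch at once.

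Several ingredients are borrowed. We use the echelon variables of Clark and Scarf (1960), the two-point splitting of Madansky (1959), and the sweeping construction of Chacon and Walsh (1976). A transform like our function G describes fleets of independent batteries (Evans et al. 2020). Paying once for many groups recalls linear grouping in bin packing (Fernandez de la Vega and Lueker 1981). Our contribution is to apply sweeping to the schedules of hydraulically coupled reservoirs and to derive the resulting bounds.

Section 2 describes the model and the equivalent. Section 3 proves the error bound and applies it to stochastic trading problems. Section 4 gives lower bounds, and Section 5 concludes.

## 2. Model Formulation

### 2.1. Assumptions

We use the physical model of Löhndorf et al. (2013). There are J dams, each with a reservoir and a plant. Each dam discharges into at most one other dam, there are no cycles, and $k\to j$ means that k discharges into j. Conversion factors are constant, water arrives without delay, and spill is free and unlimited. Minimum loads are ignored until Section 3.4.

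Dam j has reservoir size $C_j>0$, turbine flow capacity $u_j>0$ and pump flow capacity $v_j\ge0$. A unit of turbined water yields $\eta_j\ge 0$ units of energy, and we call $\eta_j$ the *head*. A unit of pumped water consumes $\lambda_j\eta_j$, with $\lambda_j\ge1$. Installed capacity is

$$W=\sum_j\eta_j(u_j+\lambda_jv_j).$$

The local inflow in hour $t=1,\dots,T$ is $I_{jt}\ge0$. The *natural flow* $A_{jt}$ is the sum of the local inflows at and above j.

### 2.2. Schedules

Let $r_{jt}$ be the content of reservoir j. Let $e_{jt}$ be the sum of $r_{kt}-r_{k0}$ over all dams k at and above j, so that $e_{j0}=0$. By water balance, the net flow through dam j is

$$q_{jt}=A_{jt}+e_{j,t-1}-e_{jt}. \tag{1}$$

A *schedule* is a sequence $(e_t)$ with

$$q_{jt}\ge-v_j,\qquad -r_{j0}\le e_{jt}-\sum_{k\to j}e_{kt}\le C_j-r_{j0}. \tag{2}$$

Its *available power* in hour t is

$$P_t=\sum_j\eta_j\min\{u_j,\ q_{jt},\ \lambda_jq_{jt}\}. \tag{3}$$

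By dividing net flows among turbines, pumps and spillways, the operator can deliver any power between $-\sum_j\eta_j\lambda_jv_j$ and $P_t$.

### 2.3. Reaches and Equivalents

**Definition 1 (Reach).** A *reach* is a sequence of consecutive dams with a common value λ of $\lambda_j$, in which every dam after the first has exactly one upstream neighbor and starts with $r_{j0}=\theta C_j$ for a common θ.

The value of $\lambda_j$ is immaterial at a dam without a pump. We place the first dam of a reach at position 0 and set $x_j=x_k+C_j$ for $k\to j$ within the reach. Distance thus measures storage. The position of the last dam is denoted by L.

**Definition 2 (Profile).** Let $0<\rho\le1$. A *ρ-profile* of a reach consists of nonnegative, continuous, concave functions $U$, $V$ and $N_t$ on $[0,L]$, with $N_t$ determined by the inflows of hour t, such that

$$\rho V(x_j)\le v_j\le V(x_j),\qquad \rho N_t(x_j)\le A_{jt}\le N_t(x_j) \tag{4}$$

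for all its dams and all hours. We write $B=\max U+\lambda\max V$.

The function U approximates the turbine capacities. It need not fit them exactly, since its misfit will enter the error bound.

Partition the dams into reaches, each with a ρ-profile for the same ρ. In each reach, choose a set of *kept* dams that includes the first and the last. The first dam forms a *block* by itself. Every other kept dam forms a block with the dams between it and the previous kept dam. A schedule is *proportional* if, in every hour, the reservoirs of each block are filled to the same fraction.

**Definition 3 (Equivalent).** The *equivalent* has one dam per block, with the total size and initial content of the block. If the kept dam of the block has position x, the equivalent dam has capacities $U(x)$ and $V(x)$ and natural flow $N_t(x)$. Kept dams retain their heads. A dam j between consecutive kept positions $a<b$ gives the share $(b-x_j)/(b-a)$ of its head to a and the rest to b.

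Schedules and available power of the equivalent are defined by (1)–(3).

## 3. Solution Methods

### 3.1. Comparing Distributions of Head

All measures below are nonnegative and have finite support in $[0,L]$. For such a measure, let

$$G_\mu(z)=\int\min\{x,z\}\,d\mu(x),\qquad 0\le z\le L.$$

This function is concave and piecewise linear. Together with the total mass, it determines μ.

For $0\le a<b\le L$, the *chord operator* $K=K_{ab}$ replaces a function on $[a,b]$ by its chord and leaves it unchanged elsewhere. It is linear and preserves the values at 0 and L. If all slopes of a function lie in an interval, they remain in that interval.

The *swept measure* $\nu K$ is defined by $\int g\,d(\nu K)=\int Kg\,d\nu$. It moves the mass in $(a,b)$ to the endpoints, as in Definition 3. For $z\notin(a,b)$, the function $\min\{\cdot,z\}$ is affine on $[a,b]$, so sweeping leaves $G_\nu(z)$ unchanged. Since $\nu K$ has no mass in $(a,b)$, the function $G_{\nu K}$ is affine there. Hence

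$$G_{\nu K}=KG_\nu. \tag{5}$$

Let Φ be concave on a convex set $\mathcal D\subset\mathbb R^2$ that contains the graph of a function y on $[0,L]$. Then $\mathcal D$ contains the graph of $Ky$, and concavity gives $\Phi(x,Ky(x))\ge K[\Phi(\cdot,y(\cdot))](x)$. Integrating,

$$\int\Phi(x,Ky(x))\,d\nu\ \ge\ \int\Phi(x,y(x))\,d(\nu K). \tag{6}$$

**Proposition 1.** *Suppose μ and ν have equal mass and $G_\mu\le G_\nu$, with equality at L. There is a finite product R of chord operators, depending only on μ and ν, such that for all Φ and y as above,*

$$\int\Phi(x,Ry(x))\,d\nu\ \ge\ \int\Phi(x,y(x))\,d\mu .$$

*Proof.* Write $G_\mu=\min\{\ell_1,\dots,\ell_k\}$ with affine $\ell_i$. Set $G_0=G_\nu$ and $G_i=\min\{G_{i-1},\ell_i\}$, so that $G_k=G_\mu$.

Each $G_{i-1}$ is concave and agrees with $G_\mu$ at 0 and L, where it is therefore at most $\ell_i$. The set on which $G_{i-1}>\ell_i$ is thus empty or an interval $(a,b)$ with equality at both ends. Consequently $G_i=K_iG_{i-1}$, where $K_i$ is the identity or $K_{ab}$.

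Put $\nu_0=\nu$ and $\nu_i=\nu_{i-1}K_i$. By (5), $G_{\nu_i}=G_i$. Sweeping preserves mass, so $\nu_k=\mu$. Take $R=K_1K_2\cdots K_k$ and apply (6) k times. □

For a reach, let μ put mass $\eta_j$ at $x_j$, and let H be its total mass. Let ν be the corresponding measure of the equivalent. It is obtained by sweeping μ between consecutive kept positions, so $G_\nu\le G_\mu$. We call the kept dams *δ-dense* if

$$G_\mu(z)-G_\nu(z)\le\delta\min\{z,L-z\}\qquad\text{for all }z\in[0,L]. \tag{7}$$

**Proposition 2.** *If the head strictly between any two consecutive kept dams is at most δ, then (7) holds. For every $\varepsilon>0$, this can be achieved with $\delta=\varepsilon H/2$ and at most $2+2/\varepsilon$ blocks.*

*Proof.* For z between consecutive kept positions a and b, direct calculation gives

$$G_\mu(z)-G_\nu(z)=\sum_{a<x_j<b}\eta_j\,\frac{(\min\{x_j,z\}-a)(b-\max\{x_j,z\})}{b-a}. \tag{8}$$

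Each fraction is at most $\min\{z-a,b-z\}\le\min\{z,L-z\}$, which proves (7).

To choose the blocks, move downstream from the first dam and close a block as soon as its head exceeds δ. All blocks other than the first and the last have head above δ, so there are at most $2/\varepsilon$ of them. □

### 3.2. Error Bound

Define the misfits and the aggregation error by

$$M^+=\sum_j\eta_j\big(u_j-U(x_j)\big)^+,\qquad M^-=\sum_j\eta_j\big(U(x_j)-u_j\big)^+,\qquad E=\sum_{\text{reaches}}2\delta B,$$

where each reach has its own U, δ and B.

**Theorem 1.** *Let the dams be partitioned into reaches with ρ-profiles and δ-dense kept dams.*

*(a) Every schedule of the system, with power $P_t$, can be mapped to a schedule of the equivalent with power $\hat P_t\ge P_t-M^+-E$ in every hour.*

*(b) Every schedule of the equivalent, with power $\hat P_t$, can be mapped to a proportional schedule of the system with power $P'_t\ge\rho(\hat P_t-M^-)$ in every hour.*

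*Both maps are linear, act on the current vector $e_t$ only, and do not depend on the hour or the scenario. Their composition loses at most*

$$\Delta=(1-\rho)W+M^++M^-+E \tag{9}$$

*in every hour. It also preserves the terminal condition $r_{jT}\ge r_{j0}$ for all j.*

*Proof.* Fix a reach and an hour. Define

$$\Phi_t(x,y)=\min\{U(x),\ N_t(x)+y,\ \lambda(N_t(x)+y)\}$$

on the set $\mathcal D_t=\{(x,y):0\le x\le L,\ N_t(x)+V(x)+y\ge0\}$. The set is convex and $\Phi_t$ is concave, because U, V and $N_t$ are concave. The values of $\Phi_t$ lie in $[-\lambda\max V,\max U]$, an interval of length B.

*Part (a).* Extend $e_t$ from the dam positions to $[0,L]$ by linear interpolation. By (2), its slopes lie in $[-\theta,1-\theta]$. Put $y_t=e_{t-1}-e_t$. By (2) and (4), every point $(x_j,y_t(x_j))$ lies in $\mathcal D_t$, and hence so does the graph of $y_t$. Moreover,

$$\min\{u_j,q_{jt},\lambda q_{jt}\}\le\Phi_t(x_j,y_t(x_j))+\big(u_j-U(x_j)\big)^+. \tag{10}$$

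Suppose $L>0$, and write $[x]$ for a unit mass at x. We add fictitious plants to both measures:

$$\mu'=\mu+\delta[0]+\delta[L],\qquad \nu'=\nu+2\delta[L/2].$$

The new measures have equal mass. Since $2\min\{L/2,z\}-z=\min\{z,L-z\}$, condition (7) gives

$$G_{\nu'}(z)-G_{\mu'}(z)=G_\nu(z)-G_\mu(z)+\delta\min\{z,L-z\}\ge0,$$

with equality at L. Apply Proposition 1 to μ′ and ν′, and let R be the resulting operator. The fictitious plants have mass 2δ on each side, so removing them leaves

$$\int\Phi_t(x,Ry_t(x))\,d\nu\ \ge\ \int\Phi_t(x,y_t(x))\,d\mu-2\delta B. \tag{11}$$

If $L=0$, inequality (11) holds with R equal to the identity.

Let $\hat e_t$ consist of the values of $Re_t$ at the kept dams. We check that it is a schedule of the equivalent.

- The slopes of $Re_t$ lie in $[-\theta,1-\theta]$. This gives the storage bounds of every block after the first.
- The storage bound of the first dam involves only that dam and the last dams of the reaches directly above it. All these values are unchanged.
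- By linearity, $Re_{t-1}-Re_t=Ry_t$, whose graph lies in $\mathcal D_t$. This gives the flow constraints.

The left side of (11) is the power of the reach in the equivalent. Summing (10) and (11) over the system proves (a).

*Part (b).* Given a schedule $\hat e$ of the equivalent, interpolate it linearly between kept positions, and set $e'_{jt}=\rho\,\hat e_t(x_j)$. Within a block the slope is constant, so all its reservoirs are filled to the same fraction. The storage bounds hold for the interpolated schedule. They also hold after scaling by ρ, because each storage interval in (2) contains zero.

Put $\hat y_t=\hat e_{t-1}-\hat e_t$. Its graph lies in $\mathcal D_t$ by convexity. By (4),

$$q'_{jt}=A_{jt}+\rho\hat y_t(x_j)\ \ge\ \rho\big(N_t(x_j)+\hat y_t(x_j)\big)\ \ge\ -\rho V(x_j)\ \ge\ -v_j .$$

Thus $e'$ is a schedule, and

$$\min\{u_j,q'_{jt},\lambda q'_{jt}\}\ge\rho\Big(\Phi_t(x_j,\hat y_t(x_j))-\big(U(x_j)-u_j\big)^+\Big).$$

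The chord operators between consecutive kept positions fix $\hat y_t$ and sweep μ to ν. Hence (6) gives $\int\Phi_t(x,\hat y_t)\,d\mu\ge\int\Phi_t(x,\hat y_t)\,d\nu$. Summation proves (b).

Combining the two parts with $P_t\le W$ gives (9). Finally, the terminal condition says that $e_T$ has nonnegative slopes in every reach and that the first reservoir of each reach has lost no water. Both maps preserve these properties. □

Flows may grow substantially within a reach. Take a pump-free river of equal, equally filled reservoirs with equal heads, equal local inflows, and $u_j=ju_1$. Capacities and natural flows are affine in position, so the whole river is one reach with $\rho=1$ and no misfit. Since $BH\le2W$, at most $2+4/\varepsilon$ blocks give $\Delta\le\varepsilon W$.

### 3.3. Size of the Equivalent

Whenever k is the only upstream neighbor of j, let $\gamma_j$ satisfy $I_{jt}\le\gamma_jA_{kt}$ in all hours and scenarios. Summing over these pairs, define the *variation* of the system as

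$$\Omega=\sum\Big(\big|\ln(u_j/u_k)\big|+\ln(1+\gamma_j)\Big). \tag{12}$$

A *headwater* is a dam with no upstream neighbor.

**Theorem 2.** *Consider a system with b headwaters, m pumps and finite variation Ω, whose reservoirs start filled to a common fraction. For every $\varepsilon>0$, there is an equivalent with $\Delta\le\varepsilon W$ and at most*

$$\Big(2b+2m+\frac{3\Omega}{\varepsilon}\Big)\Big(2+\frac6\varepsilon\Big)$$

*reservoirs. It has nonnegative local inflows and can be constructed in one pass over the dams.*

*Proof.* Put $\varepsilon'=\varepsilon/3$. Start a reach at every headwater and at every dam with several upstream neighbors. This gives at most $2b-1$ reaches. Make each dam with a pump a reach of its own, which adds at most 2m. Then move downstream, and start a new reach whenever the terms of (12) within the current one would sum to more than ε′. This adds at most $\Omega/\varepsilon'$ reaches.

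Use constant profiles. Let U be the smallest turbine capacity of the reach and $N_t$ the natural flow at its last dam. Let V be the pump capacity if the reach is a pumped dam, and zero otherwise. Then (4) holds with $\rho=e^{-\varepsilon'}$, and $\rho u_j\le U\le u_j$. Hence $(1-\rho)W\le\varepsilon'W$, $M^+\le\varepsilon'W$ and $M^-=0$.

Apply Proposition 2 with ε′ in each reach. Then $E=\varepsilon'\sum HB\le\varepsilon'W$, so $\Delta\le\varepsilon W$. The equivalent receives all local inflow of a reach at its first dam, so its local inflows are nonnegative. □

For the example of the introduction, suppose that $a_jw_t\le I_{jt}\le\kappa a_jw_t$, where $a_j$ is the local catchment area, $a_1>0$, $\kappa\ge1$, and $w_t\ge0$ is any runoff process. Put $\alpha_j=a_1+\dots+a_j$. We may take $\gamma_j=\kappa a_j/\alpha_{j-1}$, and Bernoulli's inequality gives $\ln(1+\gamma_j)\le\kappa\ln(\alpha_j/\alpha_{j-1})$. With nondecreasing capacities, the sum (12) telescopes:

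$$\Omega\le\ln(u_J/u_1)+\kappa\ln(\alpha_J/\alpha_1).$$

### 3.4. Stochastic Trading Problems

Now let prices and inflows follow any exogenous process, with inflows observed by the hour in which they occur. A policy chooses bids and operations nonanticipatively. Its profit may be any integrable function of the scenario, the bids and the delivered power. We assume that profit is Lipschitz in the power delivered in hour t, with a constant $\Lambda_t$ that may depend on the scenario. Final contents carry no salvage value, but may be required to reach the initial contents.

**Proposition 3.** *Under the assumptions of Theorem 1, restricting the system to proportional schedules lowers the optimal expected profit by at most $\Delta\,\mathbb E\sum_t\Lambda_t$. If turbines and pumps have minimum loads, the same holds with Δ increased by the sum of these loads, measured in units of power.*

*Proof.* Simulate a given policy, submit its bids, and apply the composed map of Theorem 1 to its schedule. The map uses only current values, so the result is nonanticipative. Deliver the smaller of the original delivery and the new available power. Deliveries change by at most Δ in each hour.

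To enforce minimum loads, spill the water of any turbine that would run below its minimum. Raise any pump that would run below its minimum to that minimum, and spill the excess back. Net flows are unchanged, and each unit costs at most its minimum load in power. □

This covers the bidding curves and the quadratic intraday price response of Löhndorf et al. (2013). If bids lie within the power range of the system, one may take $\Lambda_t=|p_t|+2\beta W$, where $p_t$ is the price and β the slope of the response. The restricted problem has one reservoir state per block, so ADDP needs hyperplanes only in that dimension.

We next consider their relaxed problem, in which the company takes prices as given. Each day's prices and inflows are revealed at its start, through a finite Markov lattice with finitely many price scenarios per node.

**Proposition 4.** *Fix ε, b and a bound on Ω. Consider pump-free systems as in Theorem 2, with prices at most $\bar p>0$ and no terminal condition. A policy within $2\varepsilon\bar pWT$ of the optimum can be computed deterministically in time polynomial in the input size and in $\sum_jC_j/\min_ju_j$. No mixing assumption on the lattice is needed.*

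*Proof.* We work in the equivalent of Theorem 2, whose number n of reservoirs is bounded. Its total head is $\bar H=\sum_j\eta_j$.

Removing a total volume ξ from its reservoirs lowers the optimal value by at most $\bar p\bar H\xi$. To see this, imitate the original policy and reduce an outflow only when a reservoir would become negative. Contents then never exceed those of the original policy. By water balance, the total reduction of flow through any dam is at most ξ.

Require end-of-day contents to be multiples of $h=24\varepsilon\min_ju_j/n$. Any contents can be rounded down by spilling in the last hour. By backward induction, this requirement costs at most $\bar p\bar Hnh\le24\varepsilon\bar pW$ per day.

There are at most $(1+\sum_jC_j/h)^n$ grid points, to which we add the initial state. Dynamic programming needs one linear program per node, price scenario and pair of points. Disaggregating the resulting policy by Theorem 1(b) gives a total loss of at most $\bar p(\Delta+\varepsilon W)T\le2\varepsilon\bar pWT$. □

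## 4. Lower Bounds

### 4.1. Comparison with Other Equivalents

An equivalent with a different topology or with fitted parameters might be much smaller than ours. We rule this out for *uniform cascades*. These consist of J dams in series, without pumps, with $u_j=1$, inflow only at the top, integer sizes $C_j$, and a common initial filling fraction.

In this subsection, $x_j=C_1+\dots+C_j$ and $L=x_J$. The positions 0 and L are always kept, and the blocks are the groups of dams between consecutive kept positions. For a choice of blocks, put

$$d=\max_{0<z\le L}\frac{G_\mu(z)-G_\nu(z)}{z}.$$

We compare systems on a simple family of tests. Inflows are constant, and τ off-peak hours alternate with τ peak hours. Let $g(\tau)$ be the largest long-run average power that a system can deliver during peak hours. Let $g^\circ(\tau)$ be this quantity for the uniform cascade with inflow 1/2. A system *ε-matches* the cascade if $|g(\tau)-g^\circ(\tau)|\le\varepsilon W$ for all integers $\tau\ge1$. This is necessary for the two systems to reproduce each other's power within εW.

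**Theorem 3.** *Consider a uniform cascade.*

*(a) Proportional operation loses at most 2d in every hour. With at most n blocks, the loss can be made at most $2W/n$. If the dams are identical and $J\ge n^2$, it can be made at most $2W/n^2$.*

*(b) If any pump-free convergent system with n dams ε-matches the cascade, then some choice of at most $4n+1$ blocks has $d\le4\varepsilon W$.*

*(c) Let $J\ge2(4n+1)$, and let all heads be equal and positive. Any system as in (b) has*

$$\varepsilon\ge\frac1{32(4n+1)}\quad\text{if }x_j=2^j,\qquad \varepsilon\ge\frac3{128(4n+1)^2}\quad\text{if }x_j=j.$$

*Proof. Part (a).* Add two dams with zero head. One is at position 0, has no storage and receives the inflow. The other is at position 2L and holds its content constant. Theorem 1 applies to this reach, since its proof does not require the first reservoir to have positive size. We have $\rho=B=1$ and no misfit. The difference $G_\mu-G_\nu$ vanishes on $[L,2L]$, so (7) holds with $\delta=d$. The loss is at most 2d, and the two added dams can be discarded.

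Closing a block as soon as its head exceeds $W/n$ gives at most n blocks, and $d\le W/n$ by (8).

For identical dams, $d/W$ is invariant under scaling of heads and positions, so let $\eta_j=1$ and $x_j=j$. At an integer z between kept positions a and b, (8) equals $(z-a)(b-z)/2$. This is at most $z(\sqrt b-\sqrt a)^2/2$. Keep the positions $\lceil Ji^2/n^2\rceil$ for $i=0,\dots,n$. Since $J\ge n^2$, rounding increases each square root by at most $\sqrt2-1$, so $\sqrt b-\sqrt a\le\sqrt{2J}/n$. As (8) is affine between integers, $d\le J/n^2=W/n^2$.

*Part (b).* For any pump-free system with constant natural flows $A_j$, define, from upstream to downstream,

$$D_j=\min\Big\{A_j,\ \sum_{k\to j}D_k+C_j/\tau\Big\}.$$

We claim that

$$g(\tau)=\sum_j\eta_j\min\{u_j,A_j+D_j\}. \tag{13}$$

Let $s_j$ be the average of $q_{jt}-A_j$ over the peak hours of a long schedule. Water balance over each peak gives $s_j\le\sum_{k\to j}s_k+C_j/\tau$. Water balance over the horizon gives $s_j\le A_j+o(1)$, because off-peak flows are nonnegative. Hence $s_j\le D_j+o(1)$, and concavity gives the upper bound in (13).

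For the lower bound, first empty all reservoirs. Then release $A_j-D_j$ in off-peak hours and $A_j+D_j$ in peak hours. Reservoir j fills and empties at the rate $D_j-\sum_{k\to j}D_k$, which lies in $[0,C_j/\tau]$. This schedule is feasible and attains (13).

Regard (13) as a function of the real variable $1/\tau$. It is formed with 2n minima, each of a constant and a nondecreasing function, so it is piecewise linear with at most 2n breakpoints. Therefore

$$F(z)=2z\big(g(2z)-W/2\big)$$

is piecewise linear in z with at most 2n breakpoints. It extends continuously by $F(0)=0$.

For the cascade, (13) reads $g^\circ(\tau)=W/2+G_\mu(\tau/2)/\tau$. Thus $|F(z)-G_\mu(z)|\le2\varepsilon Wz$ at zero and at every dam position.

Keep 0, L and, for each breakpoint of F in $(0,L)$, the nearest positions on either side. This gives at most $4n+1$ blocks. If there is no dam strictly between two consecutive kept positions, (8) vanishes there. Otherwise F is affine between them. The chord $G_\nu$ is then at least $F(z)-2\varepsilon Wz$, while $G_\mu(z)\le F(z)+2\varepsilon Wz$ at the dams and hence between them. This proves $d\le4\varepsilon W$.

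*Part (c).* Let $\eta_j=1$, so that $W=J$. One of the blocks from (b) contains $k\ge J/(4n+1)\ge2$ dams. Let a and b be its end positions.

If $x_j=2^j$, evaluate (8) at the first interior position z. We have $z-a\ge z/2$, and $(b-x_j)/(b-a)\ge1/2$ for each interior dam. Hence $d\ge(k-1)/4\ge k/8$.

If $x_j=j$, evaluate (8) at an integer nearest the middle of the block. This gives $d\ge(k^2-1)/(8J)\ge3k^2/(32J)$.

Both claims now follow from $d\le4\varepsilon W$. □

Thus, on every uniform cascade, proportional blocks are within constant factors of the best pump-free equivalent in both size and error. For identical dams, ten blocks keep the hourly loss within 2 percent of installed capacity for every $J\ge100$.

### 4.2. Oscillating Capacities

Some condition on the turbine capacities is necessary for the proportional rule.

**Proposition 5.** *For every k, there is a cascade of 2k dams, with capacities alternating between 1 and 2, that can earn 7k per price cycle. Under proportional operation in any n blocks of consecutive dams, its long-run revenue per cycle is at most $6k+8n$.*

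*Proof.* Let all heads be 1 and all reservoirs have size 2 and start half full. The inflow is 2/3 at the top, and prices repeat the pattern $(2,1,0)$. Odd dams have capacity 1 and can release $(1,1,0)$, while even dams release $(2,0,0)$. Each pair then earns 7.

Under any schedule, every dam passes 2 units per cycle in the long run. If both dams of a pair had the flows $(q_1,q_2,q_3)$ of the odd dam, they would earn at most $2+2q_1+2q_2$, which averages at most 6. Unequal flows add at most twice their absolute difference.

Under proportional operation, outflow minus inflow is the same at all reservoirs of a block. The sum of its absolute values over the block is therefore at most the inflow plus the outflow of the block, which averages 4 per cycle. Summing over the blocks gives the bound. □

## 5. Conclusion

We showed that, for reservoirs that start equally full, the dimension needed to operate a convergent hydro system to a given accuracy is bounded in terms of its branching, its pumps, and the variation of its capacities and natural flows. Further dams do not increase the bound as long as these quantities stay fixed. The equivalent comes with an explicit feasible disaggregation. Its error bound holds hour by hour, so it applies to any exogenous price process and to bidding with price response.

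The result is most useful on long rivers with gradually changing plants. It gives no useful reduction of the seven very different plants studied by Löhndorf et al. (2013), and we have not proved that every convergent system has an equivalent of bounded size. Proposition 5 shows that such a theorem would need something other than consecutive proportional blocks. Unequal initial filling, travel times and variable heads also remain open.
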